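# A short proof of the Besov risk bounds for the local multi-resolution projection estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local multi-resolution projection estimator (LMPE) is due to Monnier [12], who showed in [13] that it is near minimax optimal over Besov spaces. We give a short proof of his upper bounds in the same setting: Gaussian noise, a design density bounded above and below on the unit cube, and Daubechies scaling functions of order $r$. The proof combines one deterministic inequality with one elementary exponential moment. It also removes the logarithmic factor from the main theorem of [13] and extends it to $p\in[1,2)$. That is, the $\mathbb L_p$-risk over balls of $B^s_{\tau,q}$ is at most of order $n^{-sp/(2s+d)}$ for $1\le p<\infty$, $\tau\ge p$, $q>0$ and $0<s<r$ (see Theorem 2.1). The same two estimates give the sup-norm rate for $0<s-d/\tau<r$ (see Theorem 2.2) and adaptation over these ranges up to a logarithmic factor (see Theorem 2.3).

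AMS 2000 SUBJECT CLASSIFICATIONS: Primary 62G05, 62G08.

KEY-WORDS: Nonparametric regression; Random design; Local least squares; Besov spaces

## 1 Introduction

### 1.1 The regression problem

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ satisfying

$$Y=f(X)+\sigma\xi,$$

where $\xi$ is standard normal and independent of $X$. The task is to estimate the function $f$ on $\mathcal E=[0,1]^d$. The following hypothesis, taken from [13], is in force everywhere below.

**(CS1)** The variable $X$ has a density $\mu$ on $\mathcal E$, and $0<\mu_{\min}\le\mu\le\mu_{\max}<\infty$.

We write $\|\cdot\|_p$ for the norm of $\mathbb L_p(\mathcal E)$ with respect to Lebesgue measure. Note that $\mu_{\max}\ge1$ and $\|\cdot\|^p_{\mathbb L_p(\mathcal E,\mu)}\le\mu_{\max}\|\cdot\|_p^p$. The ball of radius $M$ in the Besov space $B^s_{\tau,q}(\mathcal E)$ is $B^s_{\tau,q}(\mathcal E,M)$. Constants hidden in $\lesssim$ and $\sim$ never depend on $n$, on the resolution level or on the individual function $f$.

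### 1.2 Construction of the LMPE

Let $\varphi$ be the tensor-product Daubechies scaling function of order $r$ (see [7]). It is bounded and supported in $[1-r,r]^d$. The functions $\varphi_{j,k}=2^{jd/2}\varphi(2^j\cdot-k)$, $k\in\mathbb Z^d$, are an orthonormal basis of a space $V_j$, and the projector $P_j$ onto $V_j$ reproduces polynomials of degree less than $r$.

Cut $\mathcal E$ into $2^{jd}$ dyadic cells of side $2^{-j}$, ignoring their boundaries. Each cell $\mathcal H$ meets the supports of $m=(2r-1)^d$ scaling functions $\varphi_{j,k_1},\dots,\varphi_{j,k_m}$. Their empirical Gram matrix on $\mathcal H$ is

$$G=\Big(\frac1n\sum_{i=1}^n\varphi_{j,k_l}(X_i)\varphi_{j,k_{l'}}(X_i)\mathbb 1_{\mathcal H}(X_i)\Big)_{1\le l,l'\le m}.$$

Fix a sequence $\pi_n\ge1$ with $\pi_n\to\infty$ and $\pi_n=n^{o(1)}$. The choice made in [13] is $\pi_n=\log n$. If $\lambda_{\min}(G)\ge\pi_n^{-1}$, the LMPE $f_j^{@}$ is defined on $\mathcal H$ as the least-squares fit of these $m$ functions to the observations with $X_i\in\mathcal H$. Otherwise the cell is discarded and $f^{@}_j=0$ on it.

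## 2 Results

We reprove the three theorems of [13], keeping their numbering. The proof of the main one given there centers sums that mix the noise with the approximation remainder. It bounds them by three moment estimates and Rosenthal's inequality. It then removes the discarded cells with an eigenvalue tail bound imported from [12]. The other two theorems require in addition a maximal inequality and a further deviation bound from [12]. We know of no other proof of these results.

Two observations make all of these steps unnecessary.

- A single variable $D$ per cell, with bounded moments, dominates the noise, the number of design points and the norm of $G^{-1}$ when the cell is kept. It also dominates the indicator that the cell is discarded, at the scale of the noise. Discarded cells thus become part of the variance term, and their probability is never estimated.
- The moments of $D$ stay bounded when one design point is fixed. The remainder can therefore be bounded in absolute value by one use of Hölder's inequality, with no centering and no assumption that $f$ is bounded.

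Several ingredients are standard. Writing the normal equations and comparing $G$ with its mean is the usual starting point for random designs (see [1, 2, 6, 12]). The Laplace transform computation in Lemma 3.2 is the classical one behind Bernstein's inequality, and Theorem 2.3 rests on Lepski's comparison argument (see [10]).

Sharp rates are also known for neighboring estimators. Bounded functions under $\mathbb L_2$-loss are treated in [6], piecewise polynomial fits under $\mathbb L_2$ and uniform loss in [4], and Besov balls with a grid design in [8]. In [12, Section 8], the factor $\pi_n$ is removed over Lipschitz balls by modifying the LMPE, given a known bound on $\mu_{\min}$ or on $\|f\|_\infty$. Here the estimator is left unchanged.

For $s>0$ and a fixed $\kappa\ge1$, set

$$\varepsilon_j=\frac{2^{jd/2}}{\sqrt n},\qquad j_s=\Big\lfloor\frac{\log_2n}{2s+d}\Big\rfloor,\qquad \mathcal J_n=\Big\{j\ge j_r:\ 2^{jd}\le\frac{n}{\kappa\pi_n^2\log n}\Big\}.$$

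Then $\varepsilon_{j_s}\sim2^{-j_ss}\sim n^{-s/(2s+d)}$. If $0<s<r$, then $j_s\in\mathcal J_n$ for large $n$. Moreover,

$$\pi_n\varepsilon_j\sqrt{\log n}\le1,\qquad j\in\mathcal J_n.\tag{1}$$

Finally, let $\rho_{j,p}(f)=\min_{h\in V_j}\|f-h\|_p$. The minimum exists because $V_j$ restricted to $\mathcal E$ is finite dimensional.

The main theorem deals with the $\mathbb L_p$-loss.

**Theorem 2.1.** *Assume* **(CS1)** *and let $1\le p<\infty$. For every $f\in\mathbb L_p(\mathcal E)$ and every $j\in\mathcal J_n$,*

$$\big(\mathbb E\|f-f_j^{@}\|_p^p\big)^{1/p}\le C(p)\big[\rho_{j,p}(f)+\varepsilon_j(1+\|f\|_p)\big],\tag{2}$$

*with the explicit constant $C(p)$ found in the proof. Consequently, for $0<s<r$, $\tau\ge p$ and $q>0$,*

$$\sup_{f\in B^s_{\tau,q}(\mathcal E,M)}\mathbb E\|f-f_j^{@}\|^p_{\mathbb L_p(\mathcal E,\mu)}\lesssim\Big(\frac{2^{jd/2}}{\sqrt n}\Big)^p+2^{-jsp}.$$

*For $j=j_s$, the right-hand side is of order $n^{-sp/(2s+d)}$.*

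This is the classical minimax rate. As in [13], we refer to the literature for the lower bounds (see [14, 16]). The next result is the analogue in sup-norm.

**Theorem 2.2.** *Assume* **(CS1)** *and let $z>0$. For every $f\in\mathbb L_\infty(\mathcal E)$ and every $j\in\mathcal J_n$,*

$$\big(\mathbb E\|f-f_j^{@}\|_\infty^z\big)^{1/z}\lesssim\rho_{j,\infty}(f)+\varepsilon_j\sqrt{\log n}\,(1+\|f\|_\infty).\tag{3}$$

*Consequently, for $\tau,q>0$ and $s'=s-d/\tau\in(0,r)$,*

$$\sup_{f\in B^s_{\tau,q}(\mathcal E,M)}\mathbb E\|f-f_j^{@}\|_\infty^z\lesssim(\log n)^{z/2}\Big(\frac{2^{jd/2}}{\sqrt n}\Big)^z+2^{-js'z}.$$

*The right-hand side is of order $(\log n)^{z/2}n^{-s'z/(2s'+d)}$ for $j=j_{s'}$. It is of order $(\log n/n)^{s'z/(2s'+d)}$ for $2^j\sim(n/\log n)^{1/(2s'+d)}$.*

To state the adaptive result for both losses at once, we consider two cases.

- **(A)** $1\le p<\infty$, $\tau\ge p$, $q>0$, $s'=s>0$ and $z=p$.
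- **(B)** $p=\infty$, $\tau,q>0$, $s'=s-d/\tau>0$ and $z>0$.

**Theorem 2.3.** *Assume* **(CS1)** *and either* **(A)** *or* **(B)**, *with $s'<r$. Given $\gamma_n>0$, let*

$$j^{@}=\min\big\{j\in\mathcal J_n:\ \|f_j^{@}-f_k^{@}\|_p\le\gamma_n(\varepsilon_j+\varepsilon_k)\ \text{ for all }k\in\mathcal J_n,\ k>j\big\}.$$

*There is a constant $\gamma_0$, depending on the model, the loss and the ball, such that for $\gamma_n\ge\gamma_0\sqrt{\log n}$ and $n$ large enough that $j_{s'}\in\mathcal J_n$,*

$$\sup_{f\in B^s_{\tau,q}(\mathcal E,M)}\mathbb E\|f-f^{@}_{j^{@}}\|_p^z\lesssim\gamma_n^z\,n^{-\frac{s'z}{2s'+d}}.$$

**Remark 2.1.** These statements contain those of [13].

- The bounds of [13, Theorems 2.1 and 2.2] are larger by at least the factors $\pi_n^p$ and $\pi_n^z$, and they require $\kappa$ to be large. The level called $j_{s,\tau}$ there is our $j_{s-d/\tau}$.
- The thresholds in the statement and in the proof of [13, Theorem 2.3] correspond to $\gamma_n=\gamma\log n$ and $\gamma_n=\gamma\pi_n\log n$. Both are covered. We read the condition "$k>n$" printed there as "$k>j$".
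- The restriction $s<r$ is made in [13] where the grid $\mathcal J_n$ is defined. Even without it, the fixed-level bounds of [13] with $\pi_n=\log n$ follow from (2) and (3). Indeed, if $s'\ge r$ and $j\in\mathcal J_n$, Lemma 4.1 gives $\rho_{j,p}(f)\lesssim(j+1)2^{-jr}\lesssim\varepsilon_j\log n$, because $j\ge j_r$.

## 3 Proofs

**Remark 3.1 (notation).** Fix $j\in\mathcal J_n$ and write $\varepsilon=\varepsilon_j$. Choose $h\in V_j$ such that $R=f-h$ satisfies $\|R\|_p=\rho_{j,p}(f)$. For a cell $\mathcal H$, let

$$u=2^{-jd/2}\,\mathbb 1_{\mathcal H}\,(\varphi_{j,k_1},\dots,\varphi_{j,k_m})^\top.$$

The entries of $u$ are bounded by $K=1\vee\sup|\varphi|$, and $G=\varepsilon^2\sum_iu(X_i)u(X_i)^\top$. The normalized number of points, the noise and the remainder on $\mathcal H$ are

$$N=\varepsilon^2\sum_{i=1}^n\mathbb 1_{\mathcal H}(X_i),\qquad w=\varepsilon^2\sum_{i=1}^nu(X_i)\xi_i,\qquad A=\varepsilon^2\sum_{i=1}^n|R(X_i)|\mathbb 1_{\mathcal H}(X_i).$$

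We define

$$D=1+\varepsilon^{-1}\max\big\{\text{absolute values of the entries of }G-\mathbb EG,\ N-\mathbb EN,\ w\big\},\qquad L=1+\pi_n\varepsilon D.$$

Since $\mathbb EN\le\mu_{\max}$, we have $N\le\mu_{\max}+\varepsilon D$. Inside a norm $\|\cdot\|_p$, the variables $A$, $D$ and $L$ are viewed as random functions on $\mathcal E$ that are constant on each cell.

### 3.1 Proof of Theorem 2.1

*Proof of Theorem 2.1.* The deterministic Lemma 3.1 below gives, for $1\le p\le\infty$,

$$\|f-f_j^{@}\|_p\le\|R\|_p+c_0\|LA\|_p+c_0\varepsilon\,\|LD(1+|f|)\|_p.\tag{4}$$

Fix a cell $\mathcal H$. By (1), $\varepsilon\le\pi_n\varepsilon\le1$, so each of $L$, $N$ and $D$ is at most $Z=(2+\mu_{\max})D$. Lemma 3.2 with $t=1$ and the inequality $y^{2p}\le(2p)^{2p}e^y$, $y\ge0$, give

$$\mathbb E[Z^{2p}\mid X_1]\le c_2^p,\qquad c_2=4p^2(2+\mu_{\max})^2e^{c_1}.$$

In particular $\mathbb E(LD)^p\le c_2^p$ on each cell, so that

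$$\mathbb E\|LD(1+|f|)\|_p^p\le c_2^p(1+\|f\|_p)^p.\tag{5}$$

Next, Hölder's inequality gives $A^p\le N^{p-1}\varepsilon^2\sum_i|R(X_i)|^p\mathbb 1_{\mathcal H}(X_i)$. Since $Z$ is symmetric in the observations and $n\varepsilon^2=2^{jd}$,

$$\mathbb E(LA)^p\le2^{jd}\,\mathbb E\big[Z^{2p}|R(X_1)|^p\mathbb 1_{\mathcal H}(X_1)\big]\le2^{jd}c_2^p\,\mu_{\max}\int_{\mathcal H}|R|^p.$$

Multiplying by the volume $2^{-jd}$ and summing over the cells, we get

$$\mathbb E\|LA\|_p^p\le c_2^p\,\mu_{\max}\|R\|_p^p.\tag{6}$$

By Minkowski's inequality, (4), (5) and (6) prove (2) with $C(p)=1+c_0c_2\mu_{\max}$. On the Besov ball, $\|f\|_p\lesssim1$ and $\rho_{j,p}(f)\lesssim2^{-js}$ by Lemma 4.1, and the remaining claims follow. □

### 3.2 Useful results for the proof of Theorem 2.1

Let $\Gamma$ be the Gram matrix in $\mathbb L_2([0,1]^d)$ of the $m$ integer translates of $\varphi$ whose supports meet $(0,1)^d$. It is positive definite by Lemma 4.2. A change of variables gives

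$$\mathbb EG=2^{jd}\int_{\mathcal H}uu^\top\mu\succeq\mu_{\min}\Gamma\succeq gI,\qquad g=\mu_{\min}\lambda_{\min}(\Gamma)>0.$$

Fix $n_0\ge1$ such that $\pi_n\ge2/g$ for all $n\ge n_0$.

**Lemma 3.1.** *Let $c_0=\max\{\sqrt{n_0},\,2m^2K^2(1+\sigma)/g\}$. On every cell,*

$$|f-f_j^{@}|\le|R|+c_0LA+c_0\varepsilon LD(1+|f|).$$

*Proof.* Put $\lambda=\lambda_{\min}(G)$. The spectral norm of $G-\mathbb EG$ is at most $m\varepsilon D$, hence

$$g\le\lambda+m\varepsilon D.\tag{7}$$

Suppose that $\lambda\ge\pi_n^{-1}$. Dividing (7) by $\lambda$ gives $\|G^{-1}\|=1/\lambda\le mL/g$. On $\mathcal H$, the function $h$ is a linear combination of the entries of $u$. The normal equations therefore yield

$$f_j^{@}-h=u^\top G^{-1}\Big(\varepsilon^2\sum_{i=1}^nu(X_i)R(X_i)+\sigma w\Big).$$

It follows that

$$|f_j^{@}-h|\le K\sqrt m\cdot\frac{mL}{g}\cdot\sqrt m\,(KA+\sigma\varepsilon D)\le c_0L(A+\varepsilon D),$$

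and it remains to add $|f-h|=|R|$.

Suppose that $\lambda<\pi_n^{-1}$. If $n\ge n_0$, then (7) forces $m\varepsilon D\ge g/2$. If $n<n_0$, then $\varepsilon D\ge n_0^{-1/2}$. In both cases $c_0\varepsilon D\ge1$, so $|f-f_j^{@}|=|f|\le c_0\varepsilon LD|f|$. □

**Lemma 3.2.** *Let $b=\mathbb Ee^{K^2(1+|\xi|)}$ and $c_1=1+b\mu_{\max}+\log(6m^2b^2)$. On every cell,*

$$\mathbb E[e^{tD}\mid X_1]\le e^{c_1t^2},\qquad1\le t\le1/\varepsilon.$$

*Proof.* The variable $D-1$ is the maximum of at most $6m^2$ sums $\varepsilon\sum_i(v_i-\mathbb Ev_i)$, where $v_i$ has one of the forms

$$\pm u_l(X_i)u_{l'}(X_i),\qquad\pm\mathbb 1_{\mathcal H}(X_i),\qquad\pm u_l(X_i)\xi_i.$$

In each case $|v_i|\le\eta_i\mathbb 1_{\mathcal H}(X_i)$, where $\eta_i=K^2(1+|\xi_i|)$ is independent of $X_i$.

Let $\theta=t\varepsilon\le1$. The exponential series gives $e^{\theta v_i}\le1+\theta v_i+\theta^2e^{\eta_i}\mathbb 1_{\mathcal H}(X_i)$. Since $\theta^22^{-jd}=t^2/n$, taking expectations and using $1+y\le e^y$ yields

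$$\mathbb Ee^{\theta(v_i-\mathbb Ev_i)}\le e^{b\mu_{\max}t^2/n}.$$

We use this for $i\ge2$. For $i=1$, we use $\mathbb E[e^{\theta(v_1-\mathbb Ev_1)}\mid X_1]\le e^{\mathbb E\eta_1}\mathbb Ee^{\eta_1}\le b^2$. Multiplying these bounds and replacing the maximum by a sum, we obtain

$$\mathbb E[e^{tD}\mid X_1]\le6m^2b^2e^{t+b\mu_{\max}t^2}\le e^{c_1t^2}.\qquad\square$$

### 3.3 Proof of Theorem 2.2

*Proof of Theorem 2.2.* Put $\ell=\sqrt{\log n}$ and $T_j=1+\|D\|_\infty/\ell$. By (1), Lemma 3.2 applies with $t=\ell$. There are at most $n$ cells, so

$$\mathbb E\,n^{T_j}=n\,\mathbb Ee^{\ell\|D\|_\infty}\le n^{c_1+2}.\tag{8}$$

Jensen's inequality then gives $\mathbb Ee^{T_j}\le e^{c_1+2}$. Thus each moment of $T_j$ is bounded uniformly in $n$ and $j$.

Using (1) again, on every cell we have $L\le T_j$, $D\le\ell T_j$ and $N\le\mu_{\max}T_j$. Also $A\le N\|R\|_\infty$ almost surely. Hence

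$$\|LA\|_\infty\le\mu_{\max}T_j^2\|R\|_\infty,\qquad\|LD\|_\infty\le\ell\,T_j^2.\tag{9}$$

Inserting (9) into (4) proves (3). Lemma 4.1 gives the remaining claims. □

### 3.4 Proof of Theorem 2.3

*Proof of Theorem 2.3.* All levels below belong to $\mathcal J_n$. Write

$$j_*=j_{s'},\qquad e_k=\|f-f_k^{@}\|_p,\qquad\delta_k=\gamma_n\varepsilon_k,\qquad U=\max_{k\ge j_*}(e_k-\delta_k/2)_+.$$

We first show that

$$e_{j^{@}}\le3U+3\delta_{j_*}.\tag{10}$$

If $j^{@}\le j_*$, the definition of $j^{@}$ gives $e_{j^{@}}\le e_{j_*}+2\delta_{j_*}\le U+3\delta_{j_*}$. If $j^{@}>j_*$, the level $i=j^{@}-1\ge j_*$ fails the test against some $k\ge j^{@}$, so that

$$\delta_i+\delta_k<e_i+e_k\le2U+(\delta_i+\delta_k)/2.$$

Then $\delta_{j^{@}}\le\delta_k<4U$ and $e_{j^{@}}\le U+\delta_{j^{@}}/2\le3U$. This proves (10).

It remains to bound $U$. Let $S_k$ denote $\|R\|_p+c_0\|LA\|_p$ at level $k$, and let $c_3$ be the supremum of $c_0(1+\|f\|_p)$ over the ball. By (4) and the second bound in (9), which does not involve $f$,

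$$e_k\le S_k+c_3\ell\varepsilon_kT_k^2.$$

Moreover $\mathbb ES_k^z\lesssim2^{-ks'z}$. This follows from Lemma 4.1 together with (6) in case (A) and (9) in case (B).

Take $a=c_1+2z+4$ and $\gamma_0=2c_3a^2$. When $T_k\le a$, we have $c_3\ell\varepsilon_kT_k^2\le\delta_k/2$. Since $\ell\varepsilon_k\le1$, we deduce

$$(e_k-\delta_k/2)_+\le S_k+c_3T_k^2\mathbb 1_{\{T_k>a\}}.$$

By (8), $\mathbb P(T_k>a)\le n^{-2z-2}$. The Cauchy–Schwarz inequality then gives $\mathbb E\,T_k^{2z}\mathbb 1_{\{T_k>a\}}\lesssim n^{-z-1}$. Summing over the at most $n$ levels $k\ge j_*$, we get

$$\mathbb EU^z\lesssim2^{-j_*s'z}+n^{-z}\lesssim\varepsilon_{j_*}^z.$$

Since $\gamma_n\ge1$ and $\varepsilon_{j_*}\sim n^{-s'/(2s'+d)}$, the theorem follows from (10). □

## 4 Appendix

This section collects two classical deterministic facts. Both are also needed in [13], the second through the constant $g_{\min}$ of [12].

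### 4.1 Properties of Besov spaces

As usual, $B^s_{\tau,q}(\mathcal E)$ consists of the restrictions to $\mathcal E$ of the elements of $B^s_{\tau,q}(\mathbb R^d)$, with the quotient quasi-norm.

**Lemma 4.1.** *In cases* **(A)** *and* **(B)**, *uniformly over $f\in B^s_{\tau,q}(\mathcal E,M)$ and $j\ge0$, we have $\|f\|_p\lesssim1$ and*

$$\rho_{j,p}(f)\lesssim\begin{cases}2^{-js'}&\text{if }s'<r,\\(j+1)2^{-jr}&\text{if }s'\ge r.\end{cases}$$

*Proof.* The embedding $B^s_{\tau,q}(\mathcal E)\subset B^{s'}_{p,\infty}(\mathcal E)$ is continuous (see [5, 15]). Thus $f$ has an extension $F$ with $\|F\|_{\mathbb L_p(\mathbb R^d)}\lesssim1$ whose moduli of smoothness satisfy $\omega_k(F,t)_p\lesssim t^\alpha$ whenever $0<\alpha\le s'$ and $k>\alpha$. Jackson's inequality (see [5, Section 3.3]) states that

$$\|F-P_jF\|_{\mathbb L_p(\mathbb R^d)}\lesssim\omega_r(F,2^{-j})_p.$$

This settles the case $s'<r$. If $s'\ge r$, then $\omega_{r+1}(F,y)_p\lesssim\min(y^r,1)$. Marchaud's inequality (see [3, Section 5.4]) gives, for $0<t\le1$,

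$$\omega_r(F,t)_p\lesssim t^r\int_t^\infty\frac{\omega_{r+1}(F,y)_p}{y^{r+1}}\,dy\lesssim t^r\big(1+\log(1/t)\big),$$

and we conclude with Jackson's inequality again. □

### 4.2 Local linear independence

The next lemma goes back to Meyer [11] and to Lemarié and Malgouyres [9]. For completeness, we include a version of the classical proof, which cuts a function in two across a run of zero coefficients.

**Lemma 4.2.** *The matrix $\Gamma$ is positive definite.*

*Proof.* The matrix $\Gamma$ is the $d$-th Kronecker power of its one-dimensional counterpart, so we take $d=1$. Translate $\varphi$ so that it is supported in $[0,\Lambda]$, where $\Lambda=2r-1$. By construction (see [7, Chapter 6]),

$$\varphi_{j,k}=\sum_{l=0}^{\Lambda}\beta_l\,\varphi_{j+1,2k+l},\qquad\beta_0\beta_\Lambda\ne0.$$

The wavelet $\psi_{j,k}$ is a combination of the same $\Lambda+1$ consecutive functions, and $(\psi_{j,k})_k$ is an orthonormal basis of $V_{j+1}\ominus V_j$.

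Let $F=\sum_{-\Lambda<k\le0}\alpha_k\varphi_{0,k}$ vanish almost everywhere on $[0,1]$. Say that $F$ has a *gap* at $(j,a)$ if $\langle F,\varphi_{j,k}\rangle=0$ for $a-\Lambda<k\le a$. We must show that $F$ has a gap at $(0,0)$.

If $2^j\ge2\Lambda$, there is a gap at $(j,\Lambda-1)$, because the scaling functions concerned are supported in $[0,1]$. It is therefore enough to show, for $j\ge0$, that a gap at $(j+1,a)$ implies a gap at $(j,\lfloor a/2\rfloor)$.

Given a gap at $(j+1,a)$, expand $F$ at level $j+1$. Write $F=F^-+F^+$, where $F^-$ collects the indices $\le a-\Lambda$ and $F^+$ the indices $\ge a+1$. No run of $\Lambda+1$ consecutive indices meets both sets, so each $\psi_{j,k}$ is orthogonal to $F^-$ or to $F^+$. Being orthogonal to $F\in V_j$, it is orthogonal to both. Hence $F^-$ and $F^+$ belong to $V_j$, and their expansions at level $j$ are finite by compactness of their supports.

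If $F^-\ne0$, its last index $k$ at level $j$ satisfies $2k+\Lambda\le a-\Lambda$, because $\beta_\Lambda\ne0$. So $k\le\lfloor a/2\rfloor-\Lambda$. If $F^+\ne0$, its first index $k$ at level $j$ satisfies $2k\ge a+1$, because $\beta_0\ne0$. So $k>\lfloor a/2\rfloor$. This is the required gap. □

## References

[1] Jean-Yves Audibert and Alexandre B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Stat.*, 35:608–633, 2007.

[2] Christian Bender and Nikolaus Schweizer. 'Regression anytime' with brute-force SVD truncation. arXiv:1908.08264.

[3] Colin Bennett and Robert Sharpley. *Interpolation of operators*. Academic Press, 1988.

[4] Matias D. Cattaneo and Max H. Farrell. Optimal convergence rates, Bahadur representation, and asymptotic normality of partitioning estimators. *J. Econometrics*, 174:127–143, 2013.

[5] Albert Cohen. *Numerical analysis of wavelet methods*. North-Holland, 2003.

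[6] Albert Cohen, Mark A. Davenport, and Dany Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13:819–834, 2013.

[7] Ingrid Daubechies. *Ten lectures on wavelets*. SIAM, 1992.

[8] Ronald DeVore, Robert D. Nowak, Rahul Parhi, Guergana Petrova, and Jonathan W. Siegel. Optimal recovery meets minimax estimation. arXiv:2502.17671, 2025.

[9] Pierre Gilles Lemarié and Gérard Malgouyres. Support des fonctions de base dans une analyse multi-résolution. *C. R. Acad. Sci. Paris Sér. I*, 313:377–380, 1991.

[10] Oleg V. Lepski, Enno Mammen, and Vladimir G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Stat.*, 25:929–947, 1997.

[11] Yves Meyer. Ondelettes sur l'intervalle. *Rev. Mat. Iberoamericana*, 7:115–133, 1991.

[12] Jean-Baptiste Monnier. Classification via local multi-resolution projections. *Electron. J. Stat.*, 6:382–420, 2012.

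[13] Jean-Baptiste Monnier. Minimax optimality of the local multi-resolution projection estimator over Besov spaces. Preprint, February 2012.

[14] Charles J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Stat.*, 10:1040–1053, 1982.

[15] Hans Triebel. *Theory of function spaces*. Birkhäuser, 1983.

[16] Yuhong Yang and Andrew Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Stat.*, 27:1564–1599, 1999.
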